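# REPRISE: The Exact Speedup Limit of Multi-core Diffusion Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-core solvers accelerate a diffusion sampler by evaluating its network at several times at once, and they are judged by how closely they reproduce the sequential output. We determine the best speedup that any black-box algorithm can obtain from $K$ cores, including the leading constant. For an $N$-step sampler, a network with $k$ bounded derivatives and tolerance $N^{-\alpha}$, it is
$$(1+o(1))\Big(1+\frac{K-1}{m}\Big).$$
For fixed $K$, we have $m=\lfloor\alpha/k\rfloor$ for deterministic algorithms and $m=\lfloor(\alpha-\frac12)/k\rfloor$ for randomized ones, provided $m\ge1$ and $\alpha$ is not a jump point. We also find $m$ when $K$ grows like any power of $N$ below the first. The limit holds in every neighborhood of every smooth high-dimensional network. It is attained by REPRISE, a restarted form of the rectification pipeline of CHORDS. At a fixed tolerance, the optimal speedup for networks with a large Lipschitz constant $L$ is $\Theta(1+K\log N/L)$.

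## 1. Introduction

A diffusion sampler calls a large network many times in sequence, and these calls determine its latency. Several methods use additional cores to shorten the sequence without retraining. They rely on Picard iteration [2], parareal iteration [3] or Anderson acceleration [4]. In CHORDS, Han et al. [1] start $K$ solvers at different times and let each correct the next. They report speedups of up to $2.1\times$ on four cores and $2.9\times$ on eight, measuring fidelity by the distance to the sequential solver's final latent.

These gains are well below $K$, and it has been unclear whether the algorithms or the problem are responsible. The optimality theorem of [1] covers three cores, one family of algorithms and a surrogate objective. Numerical analysis faces the same question. Parareal with $m$ iterations has parallel efficiency of at most about $1/m$ [7], but this counts the work of one method and says nothing about others.

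We answer the question for all algorithms that use the network as a black box. They may call it anywhere, adapt their schedule, use randomness, and compute without limit between calls. Our contributions are as follows.

- We prove an exact speedup law (Theorem 2.2). Apart from isolated tolerance exponents, it covers every smoothness order, every polynomial tolerance and every core count $N^{\gamma+o(1)}$ with $\gamma<1$, with or without randomization.
- We prove the underlying lower bound for all finite $N$ and $K$ (Theorem 2.3). It persists near any given smooth network (Proposition 2.4) and also yields the optimal speedup at a fixed tolerance (Theorem 2.5).
- We attain the limit with REPRISE, a **RE**started **P**ipeline of **R**ect**I**fied **S**olv**E**rs. In particular, the forward-moving schedule of [1], restarted on short intervals, is asymptotically optimal among all algorithms.

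## 2. The Speedup Law of Multi-core Solvers

As in [1], we write the sampling ODE as $\mathrm dx=f(x,t)\,\mathrm dt$ on $[0,1]$, where $f$ is the network. With $h=1/N$, the sequential sampler is
$$x_{i+1}=x_i+h f(x_i,ih),\qquad i=0,\dots,N-1. \tag{1}$$
For an integer $k\ge1$, let $\mathcal F_{k,L}$ contain all $C^k$ maps $f:\mathbb R^d\times[0,1]\to\mathbb R^d$, in any dimension $d$, whose derivatives in $(x,t)$ of orders $0,\dots,k$ have Euclidean operator norm at most $L$.

### 2.1. Optimal Speedup

**Definition 2.1 (Multi-core solver).** A $K$-core solver receives $x_0$ and runs for $R\ge1$ rounds. In each round it evaluates $f$ at up to $K$ points $(x,t)$. These points are measurable functions of $x_0$, the answers from earlier rounds and, if the solver is randomized, a random seed. The solver then outputs $\hat x$. Its *error* is
$$\sup_{f\in\mathcal F_{k,L},\;x_0}\big(\mathbb E\|\hat x-x_N\|^2\big)^{1/2}.$$
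The *optimal speedup* $S(K,\varepsilon)$ is the largest $N/R$ among solvers with error at most $\varepsilon$. It is defined separately for deterministic and randomized solvers.

Up to normalization, this error is the latent RMSE of [1].

**Theorem 2.2 (Speedup law).** *Fix $k\ge1$, $L>0$, $\alpha>0$ and $\gamma\in[0,1)$. Let $N\to\infty$ with $K=N^{\gamma+o(1)}$. For integers $m\ge0$, define*
$$\alpha_m=\begin{cases}k+m(k-\gamma)&\text{for deterministic solvers},\\[2pt] k+\frac12+m\big(k-\frac\gamma2\big)&\text{for randomized solvers}.\end{cases}$$
*If $\alpha_{m-1}<\alpha<\alpha_m$ for some $m\ge1$, then*
$$S(K,N^{-\alpha})=(1+o(1))\Big(1+\frac{K-1}{m}\Big). \tag{2}$$
*If $\alpha<\alpha_0$, then $S(K,N^{-\alpha})/K\to\infty$.*

A constant number of cores corresponds to $\gamma=0$. For example, with $k=1$, eight cores and tolerance $N^{-2.25}$, the optimal speedup tends to $4.5$ for deterministic solvers and to $8$ for randomized ones.

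Below $\alpha_0$, most steps can be skipped. Between $\alpha_0$ and $\alpha_1$, every core is fully useful. Beyond that, each additional core contributes exactly $1/m$ to the speedup.

### 2.2. A Lower Bound for Every Solver

**Theorem 2.3 (Finite lower bound).** *There is $c=c(k,L)>0$ with the following property. Let $N,K,R,m$ and $g\le b\le N$ be positive integers such that*
$$P:=\Big\lfloor\frac Nb\Big\rfloor-\frac{R\,(K+(m-1)b)}{m\,(b-g+1)}>0.$$
*Then every $K$-core solver with $R$ rounds has error at least*
$$h\,(c\,g\,h^k)^m P\quad\text{if deterministic},\qquad h\,(c\sqrt g\,h^k)^m\sqrt P\quad\text{if randomized}.$$
*Dimension $O(m(KR+\log(mN)))$ suffices.*

For $b=g=1$, the condition $P>0$ says exactly that the speedup exceeds $1+(K-1)/m$. Larger $b$ and $g$ give the sharp exponents when $K$ grows.

The hard latent has $m$ layers. At each step, layer $\ell$ receives an unknown linear image of layer $\ell-1$. The solver therefore has $mN$ tasks, one for each step and layer. It can complete a task only after learning the previous layer at all earlier steps.

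One call may complete several tasks. For each $\ell$, however, only one step can gain both layers $\ell-1$ and $\ell$ in a given round, namely the earliest step still missing layer $\ell-1$. A round thus completes at most $K+m-1$ tasks. Appendices A.1–A.3 show that no interpolation or extrapolation evades this count.

### 2.3. Local and Fixed-tolerance Limits

Hard networks lie arbitrarily close to every smooth network, so a free and accurate draft model does not change the law.

**Proposition 2.4 (Local law).** *Fix $L_0$, and for each $N$ let $f_0\in\mathcal F_{k+1,L_0}$ have dimension at least $Cm^2N$, where $C$ is an absolute constant. For every fixed $L>0$, equation (2) remains true on the class $\{f_0+u:u\in\mathcal F_{k,L}\}$, even if the solver knows $f_0$.*

A sensitive network can amplify small intermediate errors into visible ones. The same obstruction then applies at a constant tolerance.

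**Theorem 2.5 (Fixed tolerance).** *There are absolute constants $\varepsilon_0,C_0>0$ such that the following holds for $k=1$, fixed $\theta\in(0,1)$, fixed $\varepsilon\in(0,\varepsilon_0]$ and large $N$. If $K\le N^{1-\theta}$ and $C_0\log N\le L\le N^{1-\theta}$, then*
$$S(K,\varepsilon)=\Theta\Big(1+\frac{K\log N}{L}\Big)$$
*for both deterministic and randomized solvers. The implied constants depend only on $\theta$.*

In this range, more than a constant speedup requires $K\gg L/\log N$.

## 3. An Optimal Instantiation with Restarts

We divide the steps into blocks of $B=\lceil\log N\rceil$ steps and put $H=Bh$. The *fine map* $F$ of a block performs its $B$ steps of (1).

**Coarse solver.** Let $J_q$ cross the block in $q$ Euler steps of size $H/q$, so that $F=J_B$. We use Richardson extrapolation [19], evaluated at $1/B$ instead of zero:
$$G=\sum_{q=1}^k w_qJ_q,\qquad w_q=\prod_{\substack{1\le q'\le k\\ q'\ne q}}\frac{1/B-1/q'}{1/q-1/q'}.$$
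Evaluating $G$ takes at most $k^2$ calls.

**Proposition 3.1.** *For some $C=C(k,L)$, the map $G-\mathrm{id}$ is bounded by $CH$ and is $CH$-Lipschitz. The defect $D=F-G$ is bounded by $CH^{k+1}$ and is $CH^k$-Lipschitz.*

**Rectification.** An *epoch* consists of $n=K+m-1$ consecutive blocks, indexed by $j=0,\dots,n-1$. For $m=0$ we take $n=K$. In the last epoch, missing blocks are skipped. Given a starting latent $u$ and a table $\Delta$ of estimated defects, a *sweep* computes
$$y_0=u,\qquad y_{j+1}=G_j(y_j)+\Delta_j. \tag{3}$$
The deterministic routine $\mathtt{Rectify}(u,\Delta)$ is one sweep.

The randomized routine starts with the same sweep and then performs $T=1+\lceil2/(1-\gamma)\rceil$ more. Each uses the previous sweep's output $y$ and the temporary table
$$\tilde\Delta_j=\Delta_j+B\xi_j\,\big(D_j(y_j)-\Delta_j\big), \tag{4}$$
where the $\xi_j$ are fresh independent Bernoulli$(1/B)$ variables. Only blocks with $\xi_j=1$ need a fine evaluation.

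**Algorithm 1: REPRISE**

```
Input: steps N, cores K, passes m, initial latent x_0
u ← x_0
for each epoch:
    Δ_j ← 0 for all blocks j
    for p = 1, …, m:
        y ← Rectify(u, Δ)
        in parallel on cores c = 1, …, K:
            j ← c + p − 2
            Δ_j ← F_j(y_j) − G_j(y_j)
    u ← last entry of Rectify(u, Δ)
apply the remaining (fewer than B) steps to u and return the result
```

**Remark on Algorithm 1.** The deterministic update is the parareal correction [5]. For $k=1$ it is the rectification rule of [1], applied from the slowest core to the fastest. As in [1], each core moves on to the next block after every pass. An epoch therefore covers $K+m-1$ blocks in $m$ passes, which is the ratio in (2).

Restarts keep the epochs short, so each pass reduces the error by a power of $N$. Short epochs also let Picard iteration carry out (3) and (4) at negligible cost.

**Theorem 3.2.** *In the setting of Theorem 2.2, fix $m\ge0$. Each version of REPRISE can be implemented in $mN/n+o(N/K)$ rounds with error at most $N^{-\alpha_m+o(1)}$.*

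## 4. Related Works and Discussions

**Parallel diffusion sampling.** The methods in [1–4] aim to reproduce a sequential sampler and come with no lower bound over all algorithms. Another line of work asks only for the correct distribution. It includes an $\tilde O(\sqrt d)$-round sampler [15], query lower bounds [16], and round lower bounds with polynomially many queries per round [17]. These results do not give the speedup available from a specified number of cores.

**Parallel-in-time integration.** Our deterministic error estimate follows the parareal analysis of Gander and Hairer [6]. Restarting parareal appears in Bal [9], and its scheduling and efficiency are studied in [7, 8]. Lu et al. [18] relate instability to the conditioning of parallel trajectory optimization. Our contribution is the matching bound for all algorithms, together with the sharp effect of randomization.

**Complexity of ODE solvers.** The closest general lower bounds we know are those of Kacewicz [10], for fully nonadaptive evaluations, and Kung [12], for exact arithmetic evaluation of rational recurrences. The half-order gain from randomization is known for sequential solvers [11], and (4) uses the same control-variate idea. Our proofs also use hidden directions, as in parallel optimization [13], and Gaussian conditioning, as in [14].

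**Scope.** The bounds are worst-case over networks and initial latents, and they use high dimension. Equation (2) concerns tolerances below the sampler's own discretization error, while Theorem 2.5 treats fixed tolerances up to constant factors. We do not resolve $\alpha=\alpha_m$ or $K=N^{1-o(1)}$. We report no experiments and make no performance claim for small $N$.

## 5. Conclusion

The optimal speedup of a black-box multi-core solver is $1+(K-1)/m$, where $m$ is determined by the tolerance, the smoothness, the growth of $K$ and the use of randomness. A restarted rectification pipeline attains it. Exceeding it requires more structure in the network, more access to it, or a weaker notion of fidelity.

## A. Proofs

### A.1. Proof of Theorem 2.3: Networks and Task Counting

**The networks.** The latent has $m$ layers in $\mathbb R^{d_0}$, where $d_0=\lceil C(KR+\log(mN))\rceil$ for a large absolute constant $C$. Fix a unit vector $v^0\in\mathbb R^{d_0}$. Given matrices $A_i^\ell$ and initial vectors $z_0^\ell$, consider
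$$z_{i+1}^\ell=z_i^\ell+A_i^\ell z_i^{\ell-1}\quad(1\le\ell\le m),\qquad z_i^0=v^0. \tag{5}$$
Call these data *admissible* if $\|A_i^\ell\|\le3$ and $\|z_0^\ell\|\le2g^\ell$ for all $i,\ell$.

Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$. Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define
$$W(y,\tau)=\sum_i\varphi(\tau-i)\,\chi(\|y\|^2)\,\big(A_i^1v^0,A_i^2y^1,\dots,A_i^my^{m-1}\big),$$
$$f(x,t)=\lambda W(x/h,t/h),\qquad\lambda=c_0h^k.$$
For admissible data, the derivatives of $W$ up to order $k$ are bounded by a constant depending only on $k$. Hence $f\in\mathcal F_{k,L}$ for a small $c_0=c_0(k,L)\le1/10$.

Start (1) at $x_0^\ell=h\lambda^\ell z_0^\ell$. Since $g\lambda\le c_0$, we have $\|x_0/h\|\le4c_0$. While $\|x_i/h\|\le1$, one step moves $x_i/h$ by at most $6\lambda$, and $6\lambda N\le6c_0$. The trajectory therefore stays where $\chi=1$, and
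$$x_i^\ell=h\lambda^\ell z_i^\ell\quad\text{for all }i,\ell. \tag{6}$$

Each call to $f$ can be answered from at most one *query at a step $i$*. Such a query submits $y$ and receives $A_i^1v^0,A_i^2y^1,\dots,A_i^my^{m-1}$. It remains to bound the error in estimating $z_N^m$ from $R$ rounds of $K$ queries.

**The tasks.** Split the first $b\lfloor N/b\rfloor$ steps into consecutive *groups* of $b$ steps. Set the matrices of the remaining steps to zero and ignore them. Each grouped step $i$ has tasks $(i,1),\dots,(i,m)$, all initially *pending*. A group is *open at level $\ell$* if it has a pending task of that level, and *closed* otherwise. In each round we apply two rules in order.

1. A query at step $i$ *completes* a pending task $(i,\ell)$ if $\ell=1$, or if all groups before that of $i$ were closed at level $\ell-1$ when the round began.
2. If a group now has fewer than $g$ pending tasks at some level, those tasks are *waived*.

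Between rounds, a group that is open at a level thus has at least $g$ pending tasks there.

**Lemma A.1.** *After $R$ rounds, at least $P$ groups are open at level $m$.*

*Proof.* We first check that whenever $(i,\ell-1)$ is pending, so is $(i,\ell)$. Suppose this holds when a round begins. A group closed at one level is then closed at all lower levels. Hence the levels for which a given query meets the condition of rule 1 form an initial segment of $1,\dots,m$. Rule 1 therefore preserves the property, and so does rule 2.

It follows that the tasks completed at one step in one round have consecutive levels. Counting only the lowest at each step gives at most $K$ tasks.

Any other completed task $(i,\ell)$ is completed together with $(i,\ell-1)$. When the round began, the group of $i$ was then open at level $\ell-1$, and all earlier groups were closed at that level. For each $\ell\ge2$ only one group has this property. A round therefore completes at most $K+(m-1)b$ tasks.

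A group closed at level $m$ is closed at every level, so at least $m(b-g+1)$ of its tasks were completed. Dividing gives the claim. ∎

### A.2. Proof of Theorem 2.3: Deterministic Solvers

We choose the matrices while the solver runs. Initially they are all zero. Put $v_0^\ell=v^0$ and $z_0^\ell=g^\ell v_0^\ell$.

After seeing the queries of round $r$, choose a unit vector $v_r^\ell$ for each $\ell\ge1$. Take it orthogonal to $v_0^\ell,\dots,v_{r-1}^\ell$ and to layer $\ell$ of every query in rounds $1,\dots,r$. This is possible because $d_0\ge KR+R+2$. Write $v_r^0=v^0$ for all $r$.

Suppose a group closes at level $\ell$ in round $r$. Let $r'$ be the latest round in which an earlier group closes at level $\ell-1$. Set $r'=0$ if $\ell=1$ or there is no earlier group. Rule 1 gives $r'<r$. Choose $g$ steps of the group whose level-$\ell$ tasks were pending when round $r$ began, and set
$$A_i^\ell=v_r^\ell\,(v_{r'}^{\ell-1})^\top \tag{7}$$
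at those steps. Then answer the round using the current matrices.

After the solver stops, close all remaining groups in an extra round $R+1$ without queries. Use (7) again, now allowing $r'=R+1$.

**Consistency.** Consider a query at a chosen step $i$ in a round $r''<r$. It did not complete $(i,\ell)$. Hence $\ell\ge2$, and some earlier group was open at level $\ell-1$ when round $r''$ began. Thus $r'\ge r''$, so $v_{r'}^{\ell-1}$ is orthogonal to layer $\ell-1$ of the query. The matrix (7) therefore returns zero, which is the answer already given.

**Error.** We claim that a group closing at level $\ell$ in round $r$ adds a multiple of $v_r^\ell$ to $z^\ell$, with coefficient at least $g^\ell$. All increments in (5) are nonnegative multiples of the orthonormal vectors of their layer. By induction on $\ell$, each chosen step therefore satisfies $\langle z_i^{\ell-1},v_{r'}^{\ell-1}\rangle\ge g^{\ell-1}$. This comes from the earlier group that closes in round $r'$, or from the initial value if $r'=0$. Summing over the $g$ chosen steps proves the claim.

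By Lemma A.1, the level-$m$ matrices assigned in round $R+1$ contribute at least $Pg^m$ along $v_{R+1}^m$. Negating them changes no answer and no lower layer. We obtain two admissible instances with the same transcript whose values of $z_N^m$ are at least $2Pg^m$ apart. By (6), the error on one of them is at least $h(\lambda g)^mP$. ∎

### A.3. Proof of Theorem 2.3: Randomized Solvers

Give the matrices of the grouped steps independent $\mathcal N(0,1/d_0)$ entries. Independently draw $z_0^\ell\sim\mathcal N(0,g^\ell I/d_0)$. By standard Gaussian norm bounds, each admissibility condition fails with probability at most $e^{-d_0/2}$. Fix the solver's seed.

If $Z$ is Gaussian with covariance $\sigma^2I/d_0$ and $V$ is an affine subspace of dimension at most $d_0/2$, then
$$\Pr\big[\operatorname{dist}(Z,V)^2<\sigma^2/4\big]\le e^{-d_0/32}. \tag{8}$$
Indeed, for $\sigma>0$, the variable $d_0\operatorname{dist}(Z,V)^2/\sigma^2$ stochastically dominates a chi-squared variable with $\nu\ge d_0/2$ degrees of freedom. The latter is below $\nu/2$ with probability at most $e^{-\nu/16}$.

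Let $V_i^\ell(r)$ be the span of the vectors to which queries have applied $A_i^\ell$ in the first $r$ rounds. Its dimension is at most $KR\le d_0/2$. Put
$$\rho_i^\ell(r)=\operatorname{dist}\big(z_i^{\ell-1},V_i^\ell(r)\big).$$

Condition on $z_0$, all matrices of levels other than $\ell$, and the first $r$ rounds. The restrictions of the $A_i^\ell$ to $V_i^\ell(r)^\perp$ are then still independent Gaussian matrices. To see this, orthonormalize the queries to each matrix one at a time. By rotation invariance, revealing a Gaussian matrix on one direction leaves its restriction to the orthogonal complement unchanged in law.

Under this conditioning, all $z_i^{\ell-1}$ and all queries of round $r+1$ are fixed. By (5), $z_i^\ell$ is Gaussian with covariance
$$\frac{I}{d_0}\sum_{i'<i}\rho_{i'}^\ell(r)^2. \tag{9}$$
For $\ell<m$ and $r<R$, applying (8) gives
$$\rho_i^{\ell+1}(r+1)^2\ge\frac14\sum_{i'<i}\rho_{i'}^\ell(r)^2,\qquad \rho_i^{\ell+1}(0)^2\ge\frac{g^\ell}{4}, \tag{10}$$
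each with failure probability at most $e^{-d_0/32}$. The second inequality uses the independence of $z_0^\ell$ and $z_i^\ell-z_0^\ell$.

Assume all inequalities (10) hold. We claim that
$$(i,\ell)\text{ pending after round }r\quad\Longrightarrow\quad\rho_i^\ell(r)^2\ge(g/4)^{\ell-1}. \tag{11}$$
For $\ell=1$, step $i$ has never been queried, so $\rho_i^1(r)=1$.

Now let $(i,\ell+1)$ be pending. If step $i$ has never been queried, the second inequality of (10) applies. Otherwise, let $r'\le r$ be the round of its last query, so that $\rho_i^{\ell+1}(r)=\rho_i^{\ell+1}(r')$. That query did not complete the task. Some earlier group therefore had at least $g$ pending level-$\ell$ tasks after round $r'-1$. The first inequality of (10) and the induction hypothesis give $\rho_i^{\ell+1}(r')^2\ge(g/4)^\ell$, proving (11).

By Lemma A.1, at least $Pg$ tasks of level $m$ remain pending at the end. Apply (9) with $\ell=m$ and $r=R$. Conditionally, the output is fixed and $z_N^m$ is Gaussian with covariance $\sigma^2I/d_0$. Whenever (10) holds,
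$$\sigma^2\ge4P(g/4)^m. \tag{12}$$
One more use of (8) shows that the error in $z_N^m$ is at least $\sigma/2$, except with probability $e^{-d_0/32}$.

There are $O(mNR)$ exceptional events. Our choice of $d_0$ makes their total probability at most $1/(2N)$. So with probability at least $1/2$, the instance is admissible and the error in $x_N$ is at least $h(\lambda\sqrt g/2)^m\sqrt P$. Averaging over the seed, some admissible instance has root mean squared error at least $1/\sqrt2$ times this amount. Taking $c=c_0/3$ completes the proof. ∎

### A.4. Proof of Proposition 3.1

Append time to the state and write $\tilde f=(f,1)$. Let $y_i(s)$ be the $i$-th Euler iterate with step $s$, started from $x$ at the beginning of the block. Then $J_q(x)=x+H\Psi_q(x,H)$, where
$$\Psi_q(x,\tau)=\frac1q\sum_{i<q}f\big(y_i(\tau/q)\big),\qquad0\le\tau\le H.$$

The derivatives of $\Psi_q$ in $(x,\tau)$ up to order $k$ are bounded uniformly in $q$. Indeed, any derivative $Y_i$ of $y_i(\tau/q)$ of order between $1$ and $k$ satisfies $\|Y_{i+1}\|\le(1+L/q)\|Y_i\|+C/q$ once the lower orders are bounded. Induction on the order and Grönwall's inequality give the bound. The weights $w_q$ are bounded in terms of $k$ and sum to one, so the assertions about $G-\mathrm{id}$ follow.

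Let $a_j(i)$ and $b_j(i)$ be the coefficients of $s^j$ in the Taylor expansions of $y_i(s)$ and $\tilde f(y_i(s))$. Then
$$a_{j+1}(i)=\sum_{i'<i}b_j(i').$$
By induction and the chain rule, $b_j$ is a polynomial in $i$ of degree at most $j$, and $a_{j+1}$ is a polynomial of degree at most $j+1$ without constant term.

The coefficient of $\tau^j$ in $\Psi_q$ is the spatial part of $q^{-j-1}a_{j+1}(q)$. This is a polynomial in $1/q$ of degree at most $j$. For $j\le k-1$, Lagrange interpolation at $k$ nodes reproduces it exactly.

Thus $\Psi=\Psi_B-\sum_qw_q\Psi_q$ satisfies $\partial_\tau^j\Psi(x,0)=0$ for all $x$ and $j\le k-1$. Taylor's theorem gives $\|\Psi\|\le C\tau^k$ and $\|\partial_x\Psi\|\le C\tau^{k-1}$. Finally, $D(x)=H\Psi(x,H)$. ∎

### A.5. Proof of Theorem 3.2

Constants may depend on $k,L,m,\gamma$, and $N$ is large. Put $\omega=nH\sqrt B=N^{\gamma-1+o(1)}$. Let $a=n$ in the deterministic case and $a=\sqrt{nB}$ in the randomized case. We first assume that (3) and (4) are computed exactly.

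Condition on the start $u$ of an epoch. Let $X_0=u$ and $X_{j+1}=F_j(X_j)$, and write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$.

**One rectification.** Suppose $\|\Delta_j-D_j(X_j)\|_2\le\beta$ for all $j<n'$, where $n'\le n$. We claim that the output of `Rectify` satisfies
$$\max_{j\le n'}\|y_j-X_j\|_2\le Ca\beta, \tag{13}$$
and that in the randomized case
$$\|\mathbb E(y_{n'}-X_{n'})\|\le CnHa\beta. \tag{14}$$

A sweep with any table $\tilde\Delta$ satisfies
$$y_j-X_j=\sum_{i<j}\big(\tilde\Delta_i-D_i(X_i)\big)+\sum_{i<j}\big((G_i-\mathrm{id})(y_i)-(G_i-\mathrm{id})(X_i)\big). \tag{15}$$
The second sum has norm at most $CnH\max_{i\le n'}\|y_i-X_i\|_2$, and $CnH\le1/2$. The maximal error is therefore at most twice the maximal norm of the first sum. For $\tilde\Delta=\Delta$ this gives $2n\beta$, proving the deterministic claim.

In the randomized routine, let $y^{(s)}$ be the output of sweep $s=0,\dots,T$, and put $M_s=\max_{j\le n'}\|y_j^{(s)}-X_j\|_2$. The next table satisfies
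$$\tilde\Delta_i-D_i(X_i)=(B\xi_i-1)\big(D_i(y_i^{(s)})-\Delta_i\big)+\big(D_i(y_i^{(s)})-D_i(X_i)\big).$$
Given the past, the first terms are independent and centered, and $\mathbb E(B\xi_i-1)^2\le B$. Hence
$$M_{s+1}\le2\sqrt{nB}\,(\beta+CHM_s)+CnHM_s\le2a\beta+C\omega M_s.$$
Since $M_0\le2n\beta$ and $n(C\omega)^{T-1}\le1$, both $M_{T-1}$ and $M_T$ are at most $Ca\beta$. This proves (13). Taking expectations in (15) removes the centered terms and leaves at most $CnH(M_{T-1}+M_T)$, which proves (14).

**One epoch.** We claim that after pass $p$, the entry $\Delta_j$ equals $D_j(X_j)$ for $j<p$, and
$$\|\Delta_j-D_j(X_j)\|_2\le\beta_p:=CH^{k+1}(CaH^k)^p\qquad\text{for }j\le p+K-2.$$
For $p=0$ the bound holds for every $j$, by Proposition 3.1.

In pass $p+1$, apply (13) with $n'=p+K-1$. The overwritten entries $j=p,\dots,p+K-1$ then have error at most $CH^k\cdot Ca\beta_p$. Applying (13) with $n'=p$ and $\beta=0$ shows that $y_p=X_p$, so entry $p$ becomes exact. Earlier entries stay exact, and the claim follows.

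After pass $m$ the bound covers all $n$ blocks. The error $\zeta$ at the end of the epoch therefore satisfies $\|\zeta\|_2\le\sigma:=Ca\beta_m$. In the randomized case it also satisfies $\|\mathbb E\zeta\|\le CnH\sigma$.

**Parallel implementation.** Write (3) as
$$y_j=u+\sum_{i<j}\big((G_i-\mathrm{id})(y_i)+\Delta_i\big).$$
Picard iteration on this system contracts by $CnH=N^{\gamma-1+o(1)}$ in the maximum norm. Started from $u+\sum_{i<j}\Delta_i$, its initial error is at most $CnH$. Each iteration takes at most $k^2\lceil n/K\rceil=O(1)$ rounds. For any fixed $A$, a sweep can thus be computed to accuracy $N^{-A}$ in $O(1)$ rounds.

Likewise, $O(1)$ Picard iterations, each with $B$ independent calls, evaluate a fine map to accuracy $N^{-A}$. If $s$ blocks are selected in (4), they cost $O(1+sB/K)$ rounds.

An epoch consists of a bounded number of sweeps and table updates, and this number does not depend on $A$. For fixed random choices, each is $N$-Lipschitz in the maximum norm. The inexact computations therefore change the epoch's output by at most $N^{C-A}$. For large $A$ this is below $H\sigma$, so both bounds on $\zeta$ persist up to constants.

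**Global error.** There are $Q=\lceil\lfloor N/B\rfloor/n\rceil\le C/(nH)$ epochs. The exact map of each is the identity plus a $CnH$-Lipschitz map. By Grönwall's inequality, the final error is at most $C$ times the largest $L^2$ norm of a partial sum of the epoch errors.

In the deterministic case this is at most $CQ\sigma\le CN\beta_m$. In the randomized case, subtracting conditional means leaves martingale differences, so it is at most
$$C\big(\sqrt Q+QnH\big)\sigma\le C\sqrt N\,\beta_m.$$
Substituting $H=N^{-1+o(1)}$ and $n=N^{\gamma+o(1)}$ gives $N^{-\alpha_m+o(1)}$ in both cases.

**Rounds.** The passes, sweeps and final steps take at most
$$Q(mB+O(1))+B\le mN/n+o(N/K)$$
rounds. The total number of blocks selected in (4) is binomial with mean $\Theta(N/B^2)$. If it exceeds twice its mean, stop and return $x_0$. This has probability $e^{-\Omega(N/B^2)}$ and causes error at most $L$, so its effect is negligible. With this cap, the selected blocks cost $O(Q+N/(BK))=o(N/K)$ rounds. ∎

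### A.6. Proof of Theorem 2.2

Theorem 3.2 attains the speedup (2) when $\alpha<\alpha_m$. With $m=0$ it also proves the last assertion.

For the converse, fix $\eta>0$ and suppose $R\le(1-\eta)mN/(K+m-1)$. Apply Theorem 2.3 with $b=\lceil K/\log N\rceil$ and $g=\lceil b/\log N\rceil$. Then
$$K+(m-1)b=(1+o(1))(K+m-1),\qquad b-g+1=(1-o(1))b.$$
Since $N/b\to\infty$, we get $P\ge(\eta-o(1))N/b$. Moreover $g=N^{\gamma+o(1)}$ and $gP\ge N^{1-o(1)}$. The deterministic and randomized lower bounds are
$$c^mh^{k+1}(gh^k)^{m-1}\,gP\qquad\text{and}\qquad c^mh^{k+1}(\sqrt g\,h^k)^{m-1}\sqrt{gP}.$$
Each is at least $N^{-\alpha_{m-1}-o(1)}$ for the corresponding $\alpha_{m-1}$. This exceeds $N^{-\alpha}$ for large $N$. Since $\eta$ was arbitrary, (2) follows. ∎

### A.7. Proof of Proposition 2.4

The class lies in $\mathcal F_{k,L+L_0}$, so Theorem 3.2 applies.

For the converse, let $\Phi_i$ be the map given by the first $i$ Euler steps of $f_0$. When $hL_0\le1/2$, it is a diffeomorphism whose inverse is $e^{2L_0}$-Lipschitz. The Grönwall argument of A.4 bounds its derivatives of orders $1,\dots,k+1$. The inverse function formulas then bound those of $\Phi_i^{-1}$.

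Take a network $f$ from A.1. Since $KR\le mN$ in A.6, its dimension is $O(m^2N)$, and we pad it with inactive coordinates. Put $u_i=f(\cdot,ih)$ and define $w_i$ by
$$w_i(\Phi_i(y))=\frac{\Phi_{i+1}(y+hu_i(y))-\Phi_{i+1}(y)}h=\int_0^1\Phi_{i+1}'\big(y+shu_i(y)\big)\,u_i(y)\,\mathrm ds.$$
For $j\le k$, the $j$-th derivative of $u_i$ is $O(c_0h^{k-j})$. By the chain rule, the same holds for $w_i$. For small $c_0$, the network
$$f_0(x,t)+\sum_i\varphi(t/h-i)\,w_i(x)$$
therefore belongs to the class.

Its Euler trajectory is $\Phi_i(x_i)$, where $x_i$ is the trajectory of $f$. Each call to it can be answered with one call to $f$. Applying $\Phi_N^{-1}$ to a solver's output thus gives a solver for the networks of A.1, with error larger by at most a constant factor. The argument of A.6 applies. ∎

### A.8. Proof of Theorem 2.5

**Algorithm.** Run deterministic REPRISE with $B=1$, $G_j=\mathrm{id}$ and $m=\lceil4L/(\theta\log N)\rceil$. Sweeps now need no calls, and each pass takes one round. The defects are bounded by $hL$ and are $hL$-Lipschitz.

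Repeat the induction over passes in A.5, using $\sum_{i<j}\binom ip=\binom j{p+1}$. After pass $p$, entry $j\le p+K-2$ has error at most $\binom jp(hL)^{p+1}$. An epoch therefore has error at most
$$\binom n{m+1}(hL)^{m+1}\le\Big(\frac{e(L+K\log N)}N\Big)^{m+1}\le N^{-\theta m/2}\le e^{-2L}.$$
Later steps amplify this by at most $e^L$. For $C_0\ge2$, the total error is at most $Ne^{-L}\le1/N\le\varepsilon$. The number of rounds is $m\lceil N/n\rceil\le2mN/n$, so the speedup is $\Omega(1+K\log N/L)$.

**Lower bound.** Let $m=\lfloor c_2L/\log N\rfloor$, with $c_2$ chosen below and $C_0\ge1/c_2$. Use the Gaussian instance of A.3 for $\mathcal F_{1,1}$, with $b=g=1$, on the first $N'=\lfloor N/3\rfloor$ steps only. Set all later matrices to zero.

Suppose $R<mN'/(K+m-1)$. By Lemma A.1, at least one level-$m$ task remains pending. Let $\xi$ denote the first coordinate of layer $m$ of the latent. On admissible instances, its value from step $N'$ on is the first coordinate of $h\lambda^mz_{N'}^m$. The latter is conditionally Gaussian. By (12), except with probability $o(1)$, its standard deviation is at least
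$$h(\lambda/2)^m/\sqrt{d_0}\ \ge\ \delta:=N^{-5m}.$$

Append a coordinate $w$, initially zero, with velocity
$$\psi_1(t)\,\delta\sin(\xi/\delta)+c_1L\,\psi_2(t)\tanh w.$$
Here $\psi_1,\psi_2$ are fixed smooth functions with values in $[0,1]$, supported in $(\frac13,\frac23)$ and $(\frac23,1)$ respectively. Each equals one on an interval of length $1/6$. For a small absolute constant $c_1$ and large $N$, the enlarged network lies in $\mathcal F_{1,L}$. The new velocity is a known function of the query, so it reveals nothing about the matrices.

If $\sin(\xi/\delta)\ge1/2$, then $w\ge\delta/14$ after the second third of the interval. During at least $N/7$ later steps, $w$ grows by a factor of at least $1+c_1Lh/2$ until it reaches $1$, and it never decreases. With $c_2=c_1/280$ we have $\delta e^{c_1L/28}\ge14$ for large $N$, so $w_N\ge1$. By symmetry, $\sin(\xi/\delta)\le-1/2$ implies $w_N\le-1$.

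For any Gaussian $Z$ of variance at least one, each of the events $\sin Z\ge1/2$ and $\sin Z\le-1/2$ has probability at least an absolute constant $p_0>0$. For variance one this follows from continuity and periodicity in the mean. Larger variances are mixtures of that case.

Hence, with probability at least $p_0-o(1)$, the instance is admissible and the solver's error in $w_N$ is at least one. Taking $\varepsilon_0=\sqrt{p_0}/2$ forces $R\ge mN'/(K+m-1)$. The speedup is therefore $O(1+K\log N/L)$. ∎
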